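# On the Complexity of Multilevel Coordination Control with Required Behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study modular discrete-event systems in which every subsystem has a required and a legal language, both regular and prefix-closed. Local supervisors must place each projection of the closed loop between the two. We prove that the existence of such supervisors is decidable, and that finite-state supervisors suffice, under two assumptions. The alphabets form a multilevel coordination architecture, and the plant is clocked: every cycle of a subsystem that contains a shared event contains an event shared by all subsystems. With $d+1\ge 2$ levels of coordinators, the problem is complete for the fast-growing class $\mathbf F_{\Omega_d}$, where $\Omega_d$ is a tower of $d$ omegas. It is Ackermann-complete already for three subsystems. With unboundedly many levels it is $\mathbf F_{\varepsilon_0}$-complete, so Peano arithmetic cannot prove the termination of any algorithm that solves it. The problem becomes undecidable if either assumption is dropped, or if nonblockingness is also demanded.

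**Keywords:** Discrete-event system, supervisory control, coordination control, required behavior, well-quasi-order, complexity.

## 1. Introduction

A modular discrete-event system is a synchronous product of finite generators, and one would like to control it by one supervisor per generator. In coordination control, due to Komenda and van Schuppen (2008), the shared events are collected in the alphabet of a coordinator and are observed by all supervisors. In its multilevel form, the subsystems are arranged in nested groups, each with its own coordinator, see Komenda et al. (2015).

A recurring question is whether the lower level delivers the behavior that the upper level counts on. Komenda et al. (2012, Section 4) compute the supremal conditionally controllable sublanguage under the hypothesis $\sup\mathrm C_k\subseteq P_k(\sup\mathrm C_{i+k})$, which says that each supervised subsystem can follow every word of the supervised coordinator. They show that the hypothesis may fail even if the projections are observers and locally control consistent. Komenda et al. (2015) reconcile the levels by further restricting the behavior on the coordinator alphabets. This remedy is not available if that behavior is mandatory. The inclusion is then a design goal: we need supervisors for which a projection of the closed loop contains a prescribed language.

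This paper solves the design problem for clocked multilevel plants and prefix-closed specifications. Given required languages $A_i$ and legal languages $K_i$, we ask for local supervisors whose closed loop $L$ satisfies $A_i\subseteq P_i(L)\subseteq K_i$ for all $i$. We give an algorithm that decides whether they exist and constructs finite-state ones. With a single coordinator, exponential time suffices. With two levels of coordinators the problem is Ackermann-complete, and each further level adds an $\omega$ to the tower that indexes its complexity class. The statement that finite-state supervisors exist whenever every finite horizon can be served is true, but unprovable in Peano arithmetic.

Control between a required and a legal language goes back to Ramadge and Wonham (1987). Specifications on projections were studied by Lin and Wonham (1988) and Jiang and Kumar (2000). For a *global* prefix-closed required language, the decentralized problem has a least candidate solution, see Rudie and Wonham (1992). For local required languages it has none, because the supervisors may choose which global words witness a required local word. Decentralized control is undecidable in general, see Tripakis (2004) and Thistle (2005). The classical decidable cases of distributed synthesis are solved within a tower of exponentials, see Pnueli and Rosner (1990) and Finkbeiner and Schewe (2005).

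The closest result we know is by van der Meyden and Wilke (2005), who show that synthesis from knowledge-based specifications is undecidable for two agents with nested observations. The idea of using indistinguishable histories as lossy counters comes from their work. Our lower bound also uses the hydra of Kirby and Paris (1982) and the repeated lossy simulation of Mayr (2003). Verification problems of the complexity met here are known for infinite-state models, see Haase et al. (2014), Decker and Thoma (2016), and, for the individual classes $\mathbf F_{\Omega_d}$, Balasubramanian and Schmidt (2026). In our problem all the data are finite automata. The upper bound also needs a finer order on trees than the usual embedding, since supervisors cannot discard histories that the plant generates.

Section 2 fixes the notation. Section 3 states the problem and the main theorem, and shows how to fold a finite-horizon solution into finite-state supervisors. Section 4 bounds the horizon, and Section 5 proves the matching lower bounds. Section 6 contains the undecidability results, and Section 7 lists open questions. Cited facts on fast-growing functions are collected at the end.

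## 2. Preliminaries and definitions

We use the standard notions of supervisory control, see Cassandras and Lafortune (2008). A *generator* $G$ is a deterministic finite automaton with a partial transition function. It generates the language $L(G)$ and marks the language $L_m(G)$. Marking is used only in Section 6. For an event set $E_x$, the *projection* $P_x$ erases all events outside $E_x$. The *synchronous product* of languages $L_i\subseteq E_i^*$ is $\|_i L_i=\bigcap_i P_i^{-1}(L_i)$.

Each event is either controllable or uncontrollable. A *supervisor* $S$ for $G$ observes the word generated by $G$ and may disable controllable events. The closed-loop languages $L(S/G)$ are exactly the nonempty prefix-closed controllable sublanguages of $L(G)$. The regular ones are those realized by *finite-state* supervisors.

Trees are finite, rooted, unordered, and labeled. We write $\lambda(T_1,\dots,T_m)$ for the tree with root label $\lambda$ and *subtrees* $T_1,\dots,T_m$. The set of trees of height at most $h$ with labels in a finite set $\Lambda$ is $\mathcal T_h(\Lambda)$. Two orders are defined by recursion, and both require equal root labels.

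- $T$ *embeds* in $T'$, written $T\sqsubseteq T'$, if there is an injection $\iota$ from the subtrees of $T$ to those of $T'$ with $X\sqsubseteq\iota(X)$ for all $X$.
- $T'$ *covers* $T$, written $T\preceq T'$, if there is a surjection $f$ from the subtrees of $T'$ onto those of $T$ with $f(Y)\preceq Y$ for all $Y$.

Subtrees are counted with multiplicity. Thus $T\preceq T'$ means that there is a *covering* $f:T'\to T$, a map of nodes that preserves the root and the labels and sends the children of each node onto the children of its image. A sequence $T_0,T_1,\dots$ is *bad* if there are no $i<j$ with $T_i\preceq T_j$.

Let $\Omega_0=1$, $\Omega_{d+1}=\omega^{\Omega_d}$, and $\varepsilon_0=\sup_d\Omega_d$. The natural sum of ordinals is denoted by $\oplus$. It is strictly monotone, and the ordinals below any $\omega^\alpha$ are closed under it. For $\alpha<\varepsilon_0$, let $\nu(\alpha)$ be the largest coefficient in the hereditary Cantor normal form of $\alpha$. Fundamental sequences are given, in normal form, by
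$$(\delta+\omega^{\beta+1})[x]=\delta+\omega^\beta(x+1),\qquad (\delta+\omega^\beta)[x]=\delta+\omega^{\beta[x]}\ \text{ for limit }\beta .$$
The *Hardy functions* are
$$H^0(x)=x,\qquad H^{\alpha+1}(x)=H^\alpha(x+1),\qquad H^\alpha(x)=H^{\alpha[x]}(x)\ \text{ for limit }\alpha .$$
The *fast-growing functions* are $F_\alpha=H^{\omega^\alpha}$, together with $F_{\varepsilon_0}(x)=F_{\Omega_{x+1}}(x)$.

Following Schmitz (2016), for $\omega\le\alpha\le\varepsilon_0$, the class $\mathcal F_{<\alpha}$ consists of the functions computable in time bounded by a finite iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha\circ p$ for some $p\in\mathcal F_{<\alpha}$. Hardness refers to many-one reductions in $\mathcal F_{<\alpha}$. In particular, $\mathcal F_{<\omega}$ is the class of primitive recursive functions, and $\mathbf F_\omega$-complete problems are called *Ackermann-complete*.

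## 3. Coordination control synthesis with required behaviors

**Problem 1.** Let $I=\{1,\dots,n\}$ with $n\ge2$. For each $i\in I$, we are given a generator $G_i$ over $E_i$ and generators of nonempty prefix-closed languages $A_i\subseteq K_i\subseteq L(G_i)$. Decide whether there are supervisors $S_i$ for $G_i$ such that the closed loop $L=\|_{i\in I}L(S_i/G_i)$ satisfies
$$A_i\subseteq P_i(L)\subseteq K_i\qquad\text{for all } i\in I. \qquad\diamond$$

The *scope* of an event $a$ is the set $\{i\mid a\in E_i\}$. An event is *private* if its scope is a singleton, *shared* otherwise, and *global* if its scope is $I$.

**Definition 2.** The plant is *multilevel* if any two scopes are disjoint or comparable by inclusion. Its *groups* are $I$ and the scopes of shared events. They form a tree under inclusion, whose height is the *depth* of the plant. The plant is *clocked* if every cycle of every $G_i$ that contains a shared event contains a global event.

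The *coordinator alphabet* of a group $v$ is $E_v=\bigcap_{i\in v}E_i$. If $v(i)$ is the smallest group containing $i$, then $E_{v(i)}$ is the set of shared events of $G_i$. A coordinator with its own dynamics and specification is modeled as one more subsystem over $E_v$.

The architecture of Komenda et al. (2012), where the $i$th supervisor observes $E_i\cup E_k$, has depth 0. Every plant of depth 0 is clocked. The three-level architecture of Komenda et al. (2015) has depth 1. Being clocked means that no lower coordinator runs forever while the top one is idle. It holds, for instance, for activity-loop-free timed systems with a common tick, see Brandin and Wonham (1994).

**Theorem 3.** *Consider Problem 1 for clocked multilevel plants.*

1. *The problem is decidable. Every solvable instance has a finite-state solution, which can be computed.*
2. *For depth 0, it is decidable in exponential time.*
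3. *For depth at most $d$, where $d\ge1$ is fixed, it is $\mathbf F_{\Omega_d}$-complete. Hardness holds with $d+2$ subsystems, only two of which have controllable events.*
4. *For unbounded depth, it is $\mathbf F_{\varepsilon_0}$-complete.*

The theorem follows from Theorems 14 and 19 below. The next example shows where the difficulty comes from.

**Example 4.** For $i=1,2$, let $G_i$ generate the prefixes of the words $b\,c^{(i)}(c_1,c_2)\,a_c$, where $b\in\{b_1,\dots,b_m\}$, $c_1,c_2\in\{1,\dots,q\}$, and $c=c_i$. Only the private events $c^{(i)}$ are controllable. Let $A_i=\{\varepsilon\}$, and let $K_i$ forbid the events $(c_1,c_2)$ with $c_1\ne c_2$. A third subsystem over $\{a_1,\dots,a_q\}$ has $A_3=K_3=L(G_3)=\{\varepsilon,a_1,\dots,a_q\}$.

If both supervisors enable something after $b$, they must enable the same single value. Each $b$ therefore witnesses at most one $a_c$, and a solution exists if and only if $m\ge q$. All the events $b$ lead to the same state. Hence solvability depends on how many hidden histories reach a state, which a state estimate does not record. $\triangleleft$

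Until the end of Section 4, the plant is clocked and multilevel.

### 3.1 Plans

We first eliminate the private events. Complete the generators of $A_i$ and $K_i$ by sink states, and take their product with $G_i$. Let $Z_i$ be its state set, and let $z_i(w)$ be the state reached by $w\in L(G_i)$. A state is *required* if its $A_i$-component is not the sink, and *illegal* if its $K_i$-component is the sink. A transition is *forced* if its event is uncontrollable or its target is required.

Call a nonempty prefix-closed language $L_i\subseteq L(G_i)$ *admissible* if it is closed under forced transitions. Equivalently, it is controllable and contains $A_i$. The languages of any solution are admissible, since $A_i\subseteq P_i(L)\subseteq L(S_i/G_i)$.

A set $Y\subseteq Z_i$ is a *completion* of $U\subseteq Y$ if $Y$ is closed under forced private transitions and each of its states is reachable from $U$ by private transitions inside $Y$.

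**Definition 5.** A *plan* is a family of maps $X_i:E_{v(i)}^*\to2^{Z_i}$ such that

1. $X_i(\varepsilon)$ is a completion of $\{z_i(\varepsilon)\}$, and
2. $X_i(sa)$ is a completion of a set of $a$-successors of states of $X_i(s)$ that includes all the forced ones.

**Lemma 6.** *The plans are exactly the families*
$$X_i(s)=\{z_i(w)\mid w\in L_i,\ P_{v(i)}(w)=s\}$$
*with all $L_i$ admissible. If the maps $X_i$ are computed by finite automata, then regular languages $L_i$ can be constructed.*

*Proof.* Given $L_i$, condition 1 is clear. Condition 2 holds with the set $\{z_i(wa)\mid wa\in L_i,\ P_{v(i)}(w)=s\}$.

Conversely, given a plan, let $L_i$ consist of the words of $L(G_i)$ all of whose prefixes $w$ satisfy $z_i(w)\in X_i(P_{v(i)}(w))$. This language is admissible. By induction on $s$, every state of $X_i(s)$ is reached by a word of $L_i$ with projection $s$. A product construction gives the last claim. $\square$

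A *history* is a pair $(v,s)$, where $v$ is a group and $s\in E_v^*$. Its *date* is $P_I(s)$. Its *refinements* are the histories $(v',s')$ such that $v'$ is a child of $v$ and $P_v(s')=s$. Given a plan, its *label* consists of $v$ and the sets $X_i(s)$ with $v(i)=v$. We define three properties, starting from the lowest groups. The history $(v,s)$ is

- *feasible* if all sets in its label are nonempty and it has a feasible refinement in every child of $v$;
- *required* if its label contains a required state or it has a required refinement;
- *illegal* if it is feasible and, moreover, its label contains an illegal state or it has an illegal refinement.

The plan is *correct* if every required history is feasible and no history of the group $I$ is illegal.

**Lemma 7.** *Admissible languages solve Problem 1 if and only if their plan is correct.*

*Proof.* Let $M_v=\|_{i\in v}L_i$. This is the product of the factors $M_{v'}$, for the children $v'$ of $v$, and $L_i$, for $v(i)=v$. As the plant is multilevel, the alphabets of any two factors intersect exactly in $E_v$. Hence words chosen from all the factors can be merged into a word of $M_v$ whenever they have the same projection to $E_v$. By induction on the groups, $(v,s)$ is

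- feasible if and only if $s\in P_v(M_v)$;
- required if and only if $s\in P_v(A_i)$ for some $i\in v$;
- illegal if and only if $s=P_v(w)$ for some $w\in M_v$ with $P_i(w)\notin K_i$ for some $i\in v$.

Since $M_I=L$, the inclusions $P_i(L)\subseteq K_i$ hold exactly if no history of $I$ is illegal. The inclusions $A_i\subseteq P_i(L)$ imply that required histories are feasible.

For the converse, let $w\in A_i\subseteq L_i$, and go through the groups $v$ containing $i$ from the smallest to the largest. Suppose that the factor of $M_v$ containing $i$ has a word with projection $w$ to $E_i$. The history $(v,P_v(w))$ is required, hence feasible. The word can therefore be merged with words of the other factors. At $v=I$ we obtain $w\in P_i(L)$. $\square$

### 3.2 Folding a partial plan

A *block* of a word is a maximal, possibly empty, factor without global events. Let $N$ be the largest number of states of a generator $G_i$. A history is *short* if all its blocks have length less than $N$.

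No path of $G_i$ without global events contains $N$ shared events, since the plant is clocked. So Definition 5 forces $X_i(s)=\emptyset$ if $s$ is not short, and any assignment that obeys the definition on short histories extends to a plan by empty sets. A history that is not short has no short refinement. By induction, it is neither feasible, required, nor illegal. *From now on, only short histories are considered.* There are finitely many of each date.

A *partial plan of horizon $\ell$* is defined as a plan, but only on histories whose dates have length at most $\ell$. Refinement preserves dates, so correctness makes sense for partial plans. The restriction of a correct plan is correct.

The *snapshot* $T(t)$ at a date $t$ is the labeled tree of all histories of date $t$ whose last block is empty. Its root is $(I,t)$, and the children of a node are its refinements with empty last block. Its height is at most the depth of the plant.

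**Lemma 8.** *Consider a correct partial plan of horizon $\ell\ge1$. Assume that for no $t\in E_I^\ell$ the snapshots at the prefixes of $t$ form a bad sequence. Then a finite-state solution of Problem 1 can be constructed.*

*Proof.* Call a date *fresh* if the snapshots at its prefixes form a bad sequence. The fresh dates form a prefix-closed set that contains $\varepsilon$, and they are shorter than $\ell$. Let $t$ be fresh and let $a$ be global. If $ta$ is fresh, let $f_{ta}$ be the identity on $T(ta)$. Otherwise, fix a prefix $t'$ of $t$ and a covering $f_{ta}:T(ta)\to T(t')$. Coverings preserve groups, because the group is a part of the label.

For each group $v$, define $\varphi_v(\varepsilon)=\varepsilon$ and
$$\varphi_v(sa)=\begin{cases}\varphi_v(s)a&\text{if $a$ is not global},\\ f_{ta}(\varphi_v(s)a)&\text{if $a$ is global and $t$ is the date of }\varphi_v(s).\end{cases}$$
Then $\varphi_v(s)$ is short, has a fresh date, and has the same last block as $s$. Thus $\varphi_v$ is computed by a finite automaton. Put $X_i'(s)=X_i(\varphi_{v(i)}(s))$. This is a plan, because $\varphi_v(sa)$ and $\varphi_v(s)a$ have the same label.

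Fix a child $v'$ of $v$, and consider refinements in $v'$ only. We claim that $\varphi_{v'}$ maps the refinements of $s$ *onto* the refinements of $\varphi_v(s)$. The proof is by induction on the length of the date.

Write $s=s_0u$, where $u$ is the last block. The refinements of $s$ are the words $r_0w$, where $r_0$ is a refinement of $s_0$ with empty last block, and $w$ is a block of length less than $N$ with $P_v(w)=u$. The refinements of $\varphi_v(s)=\varphi_v(s_0)u$ have the same description, and $\varphi_{v'}(r_0w)=\varphi_{v'}(r_0)w$. It is therefore enough to treat the refinements of $s_0$ with empty last block.

If $s_0=\varepsilon$, the only one is $\varepsilon$. Otherwise $s_0=s_1a$ with $a$ global, and they are the words $r_1a$, where $r_1$ refines $s_1$. Let $t$ be the date of $\varphi_v(s_1)$. By induction, the words $\varphi_{v'}(r_1)a$ are exactly the children in $v'$ of the node $\varphi_v(s_1)a$ of $T(ta)$. The covering $f_{ta}$ maps them onto the children in $v'$ of $\varphi_v(s_0)$. This proves the claim.

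By the claim and induction on the groups, $(v,s)$ is feasible, required, or illegal for $X'$ exactly if $(v,\varphi_v(s))$ is so for $X$. Hence $X'$ is correct, and Lemmas 6 and 7 give the supervisors. $\square$

## 4. Computation of finite-state supervisors

It remains to bound the length of bad sequences. We reduce covering to embedding without increasing the height of the trees, which is what makes the bound tight at every depth. We then rank embedding by ordinals, using the reification method of Schütte and Simpson (1985). For length bounds on embedding itself, see also Balasubramanian and Schmidt (2026).

### 4.1 Bad sequences for the covering order

A *pattern* is a tree in which some nodes other than the root are starred. We write it as $\pi=\lambda(\sigma_1,\dots,\sigma_p;\tau_1,\dots,\tau_q)$, where $\tau_1,\dots,\tau_q$ are the starred subtrees. It *matches* the trees with root label $\lambda$ whose subtrees consist of one tree matched by each $\sigma_i$ and any number of further trees, each matched by some $\tau_j$.

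Every pattern matches some tree. Induction on the height therefore gives the following fact.

$(*)$ If $\pi$ embeds in $\pi'$, with stars treated as parts of labels, then every tree matched by $\pi$ embeds in a tree matched by $\pi'$.

For $S\subseteq\mathcal T_h(\Lambda)$, let $D(S)$ be the set of trees of $\mathcal T_h(\Lambda)$ in which no member of $S$ embeds.

**Lemma 9.** *For finite $S$, there is a finite set of patterns of height at most $h$ that together match exactly the trees of $D(S)$.*

*Proof.* Let $b\ge1$ bound the number of children of every node of a tree in $S$. For a tree $Y$, define a pattern $\hat Y$ as follows. Replace each subtree by its pattern, and then replace each pattern that occurs at least $b$ times by a single starred copy. The pattern $\hat Y$ matches $Y$. The number $p_h$ of patterns obtained from $\mathcal T_h(\Lambda)$ satisfies $p_0=|\Lambda|$ and $p_{h+1}\le|\Lambda|(b+1)^{p_h}$.

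Suppose that every node of $X$ has at most $b$ children, and that $X$ embeds in a tree matched by $\hat Y$. We show that $X\sqsubseteq Y$. Each subtree of $X$ embeds in a tree matched by a subtree of $\hat Y$. An unstarred subtree of $\hat Y$ is used at most once, and a starred one stands for at least $b$ subtrees of $Y$. So the subtrees of $X$ can be assigned to distinct subtrees of $Y$, in which they embed by induction.

Consequently, if $Y\in D(S)$, then all trees matched by $\hat Y$ are in $D(S)$. The patterns $\hat Y$ with $Y\in D(S)$ are as required. $\square$

**Lemma 10.** *There are finite sets $\Lambda_h$ and maps $\theta_h:\mathcal T_h(\Lambda)\to\mathcal T_h(\Lambda_h)$ such that $\theta_h(T)\sqsubseteq\theta_h(T')$ implies $T\preceq T'$.*

*Proof.* Let $\theta_0$ be the identity. For $T=\lambda(T_1,\dots,T_m)\in\mathcal T_{h+1}(\Lambda)$, put $S=\{\theta_h(T_1),\dots,\theta_h(T_m)\}$. The tree $\theta_{h+1}(T)$ has root label $\lambda$. Its subtrees are the $m$ trees $\theta_h(T_j)$ and the patterns of Lemma 9 for $D(S)\subseteq\mathcal T_h(\Lambda_h)$. Every node other than the root is tagged as a tree node, an unstarred pattern node, or a starred pattern node. Thus $\Lambda_{h+1}=\Lambda\cup(\Lambda_h\times\{0,1,2\})$.

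Assume that $\theta_{h+1}(T)\sqsubseteq\theta_{h+1}(T')$, and let $S'$ be the set belonging to $T'$. The tree nodes give an injection $\iota$ with $\theta_h(T_j)\sqsubseteq\theta_h(T'_{\iota(j)})$. By induction, $T_j\preceq T'_{\iota(j)}$.

By $(*)$, the pattern nodes show that every tree of $D(S)$ embeds in a tree of $D(S')$. The set $D(S')$ is downward closed, so $D(S)\subseteq D(S')$. For every subtree $T'_l$ of $T'$, the tree $\theta_h(T_l')$ lies outside $D(S')$, hence outside $D(S)$. So there is $j$ with $\theta_h(T_j)\sqsubseteq\theta_h(T_l')$, and then $T_j\preceq T_l'$.

Map $T'_{\iota(j)}$ to $T_j$, and map each remaining $T'_l$ to some $T_j$ that it covers. This surjection shows that $T\preceq T'$. $\square$

The *rank* of $\pi=\lambda(\sigma_1,\dots,\sigma_p;\tau_1,\dots,\tau_q)$ is
$$\rho(\pi)=\bigoplus_{i}\rho(\sigma_i)\ \oplus\ \bigoplus_j\omega^{\rho(\tau_j)} .$$
A pattern of height at most $h$ has rank less than $\Omega_h$.

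**Lemma 11.** *Let $\pi$ match $X$. There is a finite set $\partial(\pi,X)$ of patterns, of smaller rank than $\pi$ and of no greater height, that together match every tree $Y$ matched by $\pi$ with $X\not\sqsubseteq Y$.*

*Proof.* We use induction on the height. For height 0, take the empty set. Otherwise, fix for both $X$ and $Y$ an assignment of subtrees to the $\sigma_i$ and $\tau_j$. Let $X_i$ and $Y_i$ be those assigned to $\sigma_i$, and let $X$ have $m$ further subtrees. If $X_i\sqsubseteq Y_i$ for all $i$, and each further subtree of $X$ embeds in at least $m$ further subtrees of $Y$, then a greedy choice gives $X\sqsubseteq Y$. Hence one of two cases occurs.

(a) $X_i\not\sqsubseteq Y_i$ for some $i$. Then $Y$ is matched by $\pi$ with $\sigma_i$ replaced by a member of $\partial(\sigma_i,X_i)$.

(b) Some subtree $X'$ assigned to $\tau_j$ embeds in only $e<m$ of the subtrees of $Y$ assigned to $\tau_j$. Then $Y$ is matched by $\pi$ with the starred $\tau_j$ replaced by $e$ unstarred copies of $\tau_j$ and by starred copies of all members of $\partial(\tau_j,X')$.

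Let $\partial(\pi,X)$ consist of all patterns of these two forms. In (a) the rank decreases by induction. In (b), the summand $\omega^{\rho(\tau_j)}$ is replaced by finitely many smaller ordinals, since $\rho(\tau_j)<\omega^{\rho(\tau_j)}$. So the rank decreases again. $\square$

**Proposition 12.** *There is a primitive recursive function $p$ with the following property. Let $1\le d\le x$ and $|\Lambda|\le x$. If $T_0,\dots,T_{\ell-1}\in\mathcal T_d(\Lambda)$ is a bad sequence and each $T_j$ has at most $x^{j+1}$ nodes, then $\ell\le F_{\Omega_d}(p(x))$.*

*Proof.* Let $Y_j=\theta_d(T_j)$. By Lemma 10, $Y_j\not\sqsubseteq Y_l$ for $j<l$. We construct finite lists $\Pi_0,\dots,\Pi_\ell$ of patterns such that $\Pi_j$ matches all $Y_l$ with $l\ge j$.

Let $U_0$ consist of the one-node patterns over $\Lambda_d$. Let $U_{h+1}$ consist of the patterns with an arbitrary root label whose subtrees are all the members of $U_h$, starred. Then $\Pi_0=U_d$ matches all of $\mathcal T_d(\Lambda_d)$. To obtain $\Pi_{j+1}$, replace one pattern $\pi\in\Pi_j$ that matches $Y_j$ by $\partial(\pi,Y_j)$. By Lemma 11, the ordinals $\alpha_j=\bigoplus_{\pi\in\Pi_j}\omega^{\rho(\pi)}$ satisfy
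$$\Omega_{d+1}>\alpha_0>\alpha_1>\dots>\alpha_\ell .$$

Next we bound their coefficients. The recurrence in Lemma 9 bounds the number and the size of its patterns by a primitive recursive function of $h$, $b$, and the number of labels. Iterating this bound $d$ times bounds the size of $Y_j$. In Lemma 11, the total size of $\partial(\pi,X)$ is polynomial in the sizes of $\pi$ and $X$ and in the bound for the preceding height. Iterating over the height and then over $j$ gives a primitive recursive function $g$, independent of $d$, such that $\Pi_j$ has at most $g(x+j)$ nodes in total. In particular, $\nu(\alpha_j)\le g(x+j)$.

By Lemma 22, fix $m$ such that $g\le F_m$ on positive arguments. Put $y_0=F_m(x+m+1)$ and $y_{j+1}=F_m(y_j)$. Then
$$y_j\ge F_m(x+j+m+1)\ge g(x+j)+m+1\ge\nu(\omega^m(\alpha_j+1)).$$
For $j<\ell$, Lemma 22 gives
$$H^{\omega^m(\alpha_j+1)}(y_j)=H^{\omega^m\alpha_j}(y_{j+1})\ge H^{\omega^m(\alpha_{j+1}+1)}(y_{j+1}).$$
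As $d\ge1$, we have $\omega^m(\alpha_0+1)<\Omega_{d+1}$. Hence
$$\ell\le y_\ell\le H^{\omega^m(\alpha_0+1)}(y_0)\le H^{\Omega_{d+1}}(y_0)=F_{\Omega_d}(y_0).$$
We take $p(x)=F_m(x+m+1)$. $\square$

### 4.2 The synthesis procedure

**Algorithm 13** (Computation of supervisors). For $\ell=1,2,\dots$, do the following.

1. List all correct partial plans of horizon $\ell$.
2. If there is none, report that no solution exists and stop.
3. If one of them satisfies the assumption of Lemma 8, return the supervisors of that lemma and stop.

**Theorem 14.** *For clocked multilevel plants, Algorithm 13 terminates and solves Problem 1. For such plants, the problem is in $\mathbf F_{\varepsilon_0}$, it is in $\mathbf F_{\Omega_d}$ for depth at most a fixed $d\ge1$, and it is decidable in exponential time for depth 0.*

*Proof.* Both answers are right by Lemmas 6–8. Let $d\ge1$ bound the depth. Let $x$ bound $d$, $n$, the number of labels, and the number of possible blocks. It can be chosen exponential in the size of the input. The snapshot $T(t)$ has at most $x^{|t|+1}$ nodes.

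By Proposition 12, every correct partial plan of horizon $\ell=F_{\Omega_d}(p(x))$ satisfies the assumption of Lemma 8. So the algorithm stops at this horizon at the latest, and its running time is elementary in $\ell+x$. Moreover, $F_{\Omega_d}(y)\le F_{\varepsilon_0}(y)$ for $y\ge d$, by Lemma 22. Both membership claims now follow from Lemma 23(1).

For depth 0 there are no refinements, so correctness is a condition on each label separately. Start with the labels that satisfy it. Repeatedly delete a label if, for some event, none of the successors permitted by Definition 5 remains. A correct plan exists exactly if a permitted initial label survives, and fixing one surviving successor for each label and event gives a finite-state plan. There are exponentially many labels. $\square$

## 5. Lower bounds

Example 4 uses hidden histories as a resource. We now let the supervisors compute with this resource.

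### 5.1 Token systems

Fix $d\ge1$. A *token* of level $j\in\{0,\dots,d\}$ at time $m$ is a sequence $u=(b_1,\dots,b_m)$ of vectors in $\{0,1\}^j$. For $i\le j$, its *ancestor* $u|_i$ keeps the first $i$ coordinates of each vector, and $u$ is a *child* of $u|_{j-1}$. The tokens at a given time thus form a tree, whose *root* is the only token of level 0. At time 0 this tree is a path. The token $(b_1,\dots,b_m,b)$ is the *$b$-heir* of $u$.

**Definition 15.** A *token system* of depth $d$ consists of

- a finite directed graph of *locations* $\Gamma$, with an initial location, in which every location has a successor;
- a finite state set $Q$ with two special states, $\top$ and the *dead* state $\bot$, and an initial state for each level $1,\dots,d$;
- sets $\Delta(\gamma,q,b)\subseteq Q$ containing $\bot$, for $\gamma\in\Gamma$, $q\in Q$, and $b\in\{0,1\}^j$ with $1\le j\le d$;
- for each location, a set of *demands* $(j,U,V)$, where $0\le j<d$ and $U,V\subseteq Q\setminus\{\bot\}$.

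A *run* is an infinite path $\gamma_1\gamma_2\cdots$ from the initial location, together with a state for every token. The root always has state $\top$, and the other tokens at time 0 have the initial states. For every $m\ge1$, two conditions hold.

1. If a token of positive level has state $q$ at time $m-1$, then its $b$-heir has a state in $\Delta(\gamma_m,q,b)$.
2. For every demand $(j,U,V)$ of $\gamma_m$, every token of level $j$ at time $m$ with a state in $U$ has a child with a state in $V$.

**Proposition 16.** *From a token system of depth $d$, one can construct in elementary time an instance of Problem 1 that is solvable if and only if the system has a run. The plant is clocked and multilevel, has depth $d$, and has $d+2$ subsystems, only two of which have controllable events.*

*Proof.* A *record* is an element of $C=\Gamma\times Q^d$. We use disjoint event sets $\Sigma_0,\dots,\Sigma_d$. The set $\Sigma_0$ contains the locations. For $j\ge1$, the set $\Sigma_j$ contains two *bit* events $0_j$ and $1_j$. For every demand $(j,U,V)$ of every location, $\Sigma_j$ contains a *test* event, said to have level $j$. Finally, $\Sigma_d$ contains the pairs in $C\times C$.

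The subsystems are $G_1,G_2,R_0,\dots,R_{d-1}$. The alphabet of $R_j$ is $\Sigma_0\cup\dots\cup\Sigma_j$. The alphabet of $G_i$ consists of all the $\Sigma_j$ and of private events $c^{(i)}$ for $c\in C$. Only these private events are controllable. The scopes of $\Sigma_0,\dots,\Sigma_d$ form a chain, so the plant is multilevel of depth $d$.

The generator $G_i$ works in *rounds*
$$\gamma\ b^1\cdots b^d\ c^{(i)}\ (c_1,c_2),\qquad c_i=c,$$
where $\gamma$ is any location and $b^j$ is any bit of $\Sigma_j$. The record $c=(\gamma',q_1',\dots,q_d')$ is *permitted* if $\gamma'$ is a successor of $\gamma$ and $q_j'\in\Delta(\gamma,q_j,(b^1,\dots,b^j))$ for all $j$. Here $q_1,\dots,q_d$ are the states in the preceding record. Before the first round, the preceding record consists of the initial location and the initial states. Only permitted records can be executed, and one always exists. After a pair with $c_1\ne c_2$, the generator stops.

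After $m\ge1$ rounds, the locations spell a word $w\in\Gamma^m$ and the bits spell a token $u$ of level $d$. We say that the executed word

- *represents* $u|_j$ if all its bits from $\Sigma_{j+1},\dots,\Sigma_d$ are zero;
- is *on track* if each of its locations is the one named in the preceding record.

Let $q_1,\dots,q_d$ be the states in the last record. Put $q_0=\top$ if the word is on track, and $q_0=\bot$ otherwise. Instead of starting a new round, $G_i$ can execute the test of a demand $(j,U,V)$ of the last location and stop, provided that

(i) the word represents $u|_j$ and $q_j\notin U$, or

(ii) the word represents $u|_{j+1}$ and $q_{j+1}\in V$.

All of this needs only finite memory. The required language of $G_i$ is $\{\varepsilon\}$, and its legal language forbids the pairs with $c_1\neq c_2$.

The generator $R_j$ works in rounds $\gamma\,b^1\cdots b^j$ with arbitrary locations and bits. After a round, it can execute a test of the last location of level at most $j$ and stop. All its words are legal. A word is required unless it contains a test of level less than $j$. Every cycle of every subsystem contains a location, so the plant is clocked.

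Assume that the token system has a run. Let both supervisors enable a single record in the round given by $(w,u)$. If $w$ is a prefix of the path of the run, the record consists of the next location and the states of $u|_1,\dots,u|_d$. Otherwise it consists of any successor of the last location and of dead states. These records are permitted, every round can be completed, and no illegal pair occurs.

It remains to consider a required word of $R_j$ that spells $w$ and a token $u'$ of level $j$, and ends with the test of $(j,U,V)$. If $w$ is not a prefix of the path, or the state of $u'$ is not in $U$, then the word representing $u'$ satisfies (i). Otherwise $u'$ has a child with a state in $V$, and the word representing this child satisfies (ii). So we have a solution.

Conversely, assume that a solution is given. Suppose that in some round of the closed loop $S_1$ enables a permitted record $c_1$ and $S_2$ enables a permitted record $c_2$. Then the uncontrollable event $(c_1,c_2)$ can occur, so $c_1=c_2$. By induction on the number of rounds, each $(w,u)$ determines at most one sequence of records in the closed loop. Let $c(w,u)$ be its last record. Extend $c$ to a total function by choosing arbitrary permitted records, round by round, where it is undefined.

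Let $\gamma_1$ be the initial location, and let $\gamma_{m+1}$ be the location in $c(\gamma_1\cdots\gamma_m,\mathbf 0)$. For a token $u'$ of level $j\ge1$ at time $m\ge1$, pad its vectors with zeros to get a token $u$ of level $d$. Give $u'$ the $j$th state of $c(\gamma_1\cdots\gamma_m,u)$. Condition 1 of a run holds because all records are permitted.

For condition 2, let $(j,U,V)$ be a demand of $\gamma_m$, and let $u'$ be a token of level $j$ at time $m$ with a state in $U$. The word of $R_j$ that spells $\gamma_1\cdots\gamma_m$ and $u'$ and ends with this test is required. So the test occurs in the closed loop after $m$ rounds that spell some $u$ with $u|_j=u'$. Case (i) is impossible, because on the word representing $u'$ the state $q_j$ is the state of $u'$. For $j=0$, this holds since that word is on track. Hence (ii) holds, and $u|_{j+1}$ is a child of $u'$ with a state in $V$. $\square$

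### 5.2 Two programs

We describe token systems as programs, with one instruction at each location. Fix a number $x\ge1$. Besides $\top$ and $\bot$, there are the states $\mathsf{src}$ and $\mathsf{cut}$, one state for each *counter*, and *hydra states*. A hydra state is either *flagged* or not, and at level $d$ it also carries a number from $\{0,\dots,x+1\}$. Initially, all tokens of positive level are in unflagged hydra states, and the one of level $d$ carries $x+1$. The *value* of a counter is the number of tokens in its state.

By default, the all-zero heir of a token keeps its state, except that $\mathsf{cut}$ becomes $\bot$. All other heirs are dead. Any heir may always die instead. The instructions modify this default as follows, where a change of a token means a change of its all-zero heir.

- $\mathsf{start}$, executed only once, at the beginning: the 1-heir of the token of level 1 gets the state $\mathsf{src}$.
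- $\mathsf{inc}\ y$: the 1-heir of the token in state $\mathsf{src}$ gets the state $y$.
- $\mathsf{dec}\ y$: tokens in state $y$ may become $\mathsf{cut}$. The root demands a child in state $\mathsf{cut}$.
- $\mathsf{reset}\ y$: all tokens in state $y$ die.
- $\mathsf{fail}$: the location has a self-loop and the unsatisfiable demand $(0,\{\top\},\emptyset)$.
- $\mathsf{chop}\ j$, for $0\le j\le d$: all flags are erased, and then hydra tokens of levels $1,\dots,j$ may be flagged. The root counts as flagged. Every flagged token of level less than $j$ demands a flagged child. If $j<d$, hydra tokens of level $j+1$ may become $\mathsf{cut}$, and every flagged token of level $j$ demands a child in state $\mathsf{cut}$. If $j=d$, a token of level $d$ can be flagged only if its number is positive, and the number then decreases by one.
- $\mathsf{copy}\ j$, for $1\le j\le d$: for every flagged token of level $j$, and for every hydra token of a greater level, the heir whose only nonzero bit is the $j$th one also inherits the state.

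At most one token is in state $\mathsf{src}$. Hence $\mathsf{inc}\ y$ raises $y$ by at most one, $\mathsf{dec}\ y$ lowers it by at least one, and nothing else raises it. The exact effects are possible, provided that $y>0$ for $\mathsf{dec}\ y$. We write $y\to y'$ for the pair $\mathsf{dec}\ y;\ \mathsf{inc}\ y'$, and a star for a loop that may be repeated any number of times.

The program *Grow* uses counters $B$ and $B'$. It executes $\mathsf{start}$, then $x$ instructions $\mathsf{inc}\ B$, and then any number of *stages* of the following types:
$$\begin{aligned}&\text{type }0:&&\mathsf{chop}\ 0;\ \mathsf{inc}\ B,\\ &\text{type }j\ge1:&&\mathsf{chop}\ j;\ (B\to B';\ \mathsf{copy}\ j)^*;\ (B'\to B)^*.\end{aligned}$$

**Lemma 17.** *No run stays in Grow forever. Some execution leaves Grow with $B=F_{\Omega_d}(x)$.*

*Proof.* The *hydra* consists of the root and of the tokens all of whose ancestors of positive level, including the token itself, are in hydra states. For a token $u$ of the hydra, let $o(u)$ be its number if its level is $d$. Otherwise let $o(u)=\bigoplus\omega^{o(u')}$, taken over its children $u'$ in the hydra.

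Each starred loop lowers a counter that it does not raise, so every stage is finite. Consider a stage of type $j$. Follow each token of the initial hydra through its heirs, and call those in the final hydra its *survivors*. Every token of the final hydra is a survivor, and the parent of a survivor of $u$ is a survivor of the parent of $u$. Below a given survivor of its parent, a token has at most one survivor, unless it has level $j$ and was flagged in this stage.

It follows that a survivor of a token $u$ of level at least $j$ has ordinal at most $o(u)$. If $u$ has level $j$ and was flagged, the inequality is strict, since $u$ lost a child or a unit of its number. For $j\ge1$, its finitely many survivors then contribute less than $\omega^{o(u)}$ to their parent. So ordinals do not increase on the smaller levels either. The demands of $\mathsf{chop}\ j$ provide a flagged branch from the root to level $j$, along which the strict decrease passes to the root. Thus every stage decreases the ordinal of the root, and there are only finitely many stages.

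For the second claim, let $\alpha$ be the ordinal of the root. We keep $H^\alpha(B)$ constant from stage to stage, with $B'=0$. Initially $\alpha=\Omega_{d+1}[x]$ and $B=x$, so this value is $F_{\Omega_d}(x)$.

If $\alpha$ is a successor, a stage of type 0 cuts a child of ordinal 0 and raises $B$ by one. If $\alpha$ is a limit, descend from the root through children of least ordinal until a token with a successor ordinal is met, say at level $j$. In a stage of type $j$, flag this branch only. Cut a child of ordinal 0 of that token, or decrease its number if $j=d$. Repeat the first loop $B$ times, each time letting exactly one new copy of its subtree survive, and then restore $B$. This replaces $\alpha$ by $\alpha[B]$. Eventually $\alpha=0$, and then $B=F_{\Omega_d}(x)$. $\square$

Let $M$ be a deterministic counter machine, see Minsky (1967), started with all counters zero. The program *Check*$(M)$ uses the counters of $M$, the counter $B$, and a counter $J$. It simulates each instruction of $M$ by $B\to J$, followed by

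- $B\to y$, for an increment of $y$;
- a choice between $y\to B$ with a jump to the nonzero branch and $\mathsf{reset}\ y$ with a jump to the zero branch, for a conditional decrement of $y$.

Rejection leads to $\mathsf{fail}$. On acceptance, the program executes $(y\to B)^*;\ \mathsf{reset}\ y$ for $y=J$ and for every counter $y$ of $M$. It then starts a new *pass* from the initial instruction of $M$.

**Lemma 18.** *Let Check$(M)$ be entered with $J$ and the counters of $M$ equal to zero. If the execution continues forever, then $M$ accepts. If $M$ accepts in $s$ steps and $B\ge2s$ on entry, then the execution can continue forever.*

*Proof.* Let $W$ be the sum of $B$, $J$, and the counters of $M$. Neither a pair $y\to y'$ nor a reset increases $W$. Each simulated instruction decreases $W-J$, and the starred loops are finite, so each pass is finite. An infinite execution therefore consists of infinitely many passes, all ending in acceptance.

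From some pass on, $W$ has the same value before and after every pair and every reset. In such a pass, every pair has its exact effect and every reset meets an empty counter. The pass is thus the true computation of $M$.

For the second claim, an exact simulation takes at most $2s$ units from $B$ and returns all of them. $\square$

### 5.3 Hardness and unprovability

**Theorem 19.** *For clocked multilevel plants of depth $d\ge1$ with $d+2$ subsystems, only two of which have controllable events, Problem 1 is $\mathbf F_{\Omega_d}$-hard. For clocked multilevel plants of unbounded depth, it is $\mathbf F_{\varepsilon_0}$-hard.*

*Proof.* Consider a problem in $\mathbf F_\alpha$, where $\alpha=\Omega_d$ or $\alpha=\varepsilon_0$. Counter machines simulate Turing machines with elementary overhead. By Lemma 23(1), a function in $\mathcal F_{<\alpha}$ maps each input to a machine $M$ and a number $x\ge1$ such that $M$ halts within $F_\alpha(x)/2$ steps and accepts exactly if the input is positive. For $\alpha=\varepsilon_0$, put $d=x+1$. In both cases $F_\alpha(x)=F_{\Omega_d}(x)$.

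By Lemmas 17 and 18, the program Grow followed by Check$(M)$ has a run if and only if $M$ accepts. Proposition 16 completes the reduction. $\square$

For $d=1$, the subsystem $R_0$ never restricts $G_1\|G_2$, and all its words are required. So it is Ackermann-hard to decide whether two local supervisors can make the projection of $L(S_1/G_1)\,\|\,L(S_2/G_2)$ to a given set of shared events *equal* to a given prefix-closed language.

**Corollary 20.** *Consider Problem 1 for clocked multilevel plants.*

1. *For depth at most $d\ge1$, no function in $\mathcal F_{<\Omega_d}$ of the size of a solvable instance bounds the number of states of its smallest solution. For three subsystems, there is no primitive recursive bound.*
2. *For unbounded depth, no algorithm that decides the problem can be proved in Peano arithmetic to halt on all inputs.*
3. *The following sentence is true and is not provable in Peano arithmetic: every clocked multilevel instance that has a correct partial plan of every horizon has a finite-state solution.*

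*Proof.* Whether given finite-state supervisors form a solution is decidable in elementary time. A bound as in (1) would thus give a decision procedure with running time bounded in $\mathcal F_{<\Omega_d}$, contrary to Theorem 19 and Lemma 23(2). Claim (2) follows from Theorem 19 and Lemmas 23(2) and 24.

The sentence in (3) is true because Algorithm 13 terminates. It asserts that a simultaneous search for a finite-state solution and for a horizon without a correct partial plan always halts. This search decides the problem, so (2) applies. $\square$

## 6. Necessity of the assumptions

The closed loop $L$ is *nonblocking* if each of its words is a prefix of a word of $L\cap\|_iL_m(G_i)$.

**Theorem 21.** *Problem 1 is undecidable in each of the following cases.*

1. *The plant is clocked, and every shared event has scope $I$, $V_1$, or $V_2$, where $V_1,V_2\subseteq I$ are any two fixed sets that intersect and are incomparable.*
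2. *The plant is multilevel of depth 2 with four subsystems, but need not be clocked.*
3. *The plant is clocked and multilevel of depth 1 with three subsystems, and the closed loop must also be nonblocking.*

*Proof.* (1) We use an information fork in the manner of Pnueli and Rosner (1990). We may assume that $1\in V_1\setminus V_2$, $2\in V_2\setminus V_1$, and $3\in V_1\cap V_2$. Let $C$ be a finite set of Wang tiles. The events $\tau$, $\#$, $\mathsf{ask}$, $\mathsf{ok}$, and the pairs in $C\times C$ are global. The event $h_i$ has scope $V_i$. For $i=1,2$, let $G_i$ generate the prefixes of the words
$$\tau^{x_i}h_i\,\tau^{x_i'}\ \#\ \tau^{y_i}h_i\,\tau^{y_i'}\ \mathsf{ask}\ c^{(i)}\,e,$$
where $c\in C$, and $e$ is either $\mathsf{ok}$ or a pair whose $i$th entry is $c$. Only the private events $c^{(i)}$ are controllable.

The generator $G_3$ follows the shared events of both words. It allows exactly the offsets
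$$(x_2-x_1,\ y_2-y_1)\in\{(0,0),(1,0),(0,1)\},$$
which needs only finite memory. After $\mathsf{ask}$, it allows $\mathsf{ok}$ or any pair. The prefixes of the words ending with $\mathsf{ok}$ are required. A pair is legal if its tiles are equal, horizontally compatible, or vertically compatible, according to the offset. Any further subsystem generates all words over its alphabet in which each $h_i$ occurs at most twice. For $i\ne3$, put $A_i=\{\varepsilon\}$ and $K_i=L(G_i)$. The plant is clocked.

A tiling of the plane gives a solution, in which $S_i$ enables the tile at $(x_i,y_i)$. Conversely, take a solution and fix $m=x_i+x_i'=y_i+y_i'$. The offset $(0,0)$ forces both supervisors to enable the same single tile at each position. The other offsets show that these tiles form a tiling of a square of side $m+1$. As $m$ is arbitrary, the plane can be tiled, by compactness. Tileability is undecidable by Berger (1966).

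For (2) and (3), let $M$ be a counter machine. Consider the program
$$\mathsf{start};\ (\mathsf{inc}\ B)^*;\ \mathit{Check}(M)$$
with $d=1$. Let $\gamma_s$ be its initial location, $\gamma_g$ the location of the loop, and $\gamma_e$ the first location of Check$(M)$. Give every location the additional demand $(0,\emptyset,\emptyset)$, which does not affect runs. By Lemma 18, there is a run that reaches $\gamma_e$ if and only if $M$ accepts, and this is undecidable.

Let $G_1,G_2,R_0$ be as in Proposition 16. The test of the new demand is possible only after a word that represents the root. Hence, in every solution, this word completes all its rounds for every sequence of locations.

(2) Add an uncontrollable event $\mathsf{done}$ to all alphabets. Add a fourth subsystem over $\{\mathsf{done}\}$, whose generated, required, and legal languages are $\{\varepsilon,\mathsf{done}\}$. Let $R_0$ allow $\mathsf{done}$ as a last event after every round. Let $G_1$ and $G_2$ allow it as a last event after a round with location $\gamma_e$, provided that the word represents the root and is on track. The new event is legal everywhere. The plant is multilevel of depth 2. By the two translations in the proof of Proposition 16, a solution exists if and only if some run reaches $\gamma_e$.

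(3) Give $R_0$ two private events, an uncontrollable $\mathsf{watch}$ and a controllable $\mathsf{stop}$. Add a global uncontrollable event $\mathsf{alarm}$. Extend $L(R_0)$ by the prefixes of the words
$$\mathsf{watch}\ \gamma_s\gamma_g^m\ \mathsf{stop}\ \mathsf{alarm},\qquad m\ge0 .$$
The new words are not required, and they are legal unless they contain $\mathsf{alarm}$. Let $G_1$ and $G_2$ allow $\mathsf{alarm}$ as a last event after a round, provided that the word represents the root and is on track. All words of all subsystems are marked, except the words of $R_0$ that contain $\mathsf{watch}$ but not $\mathsf{stop}$. The plant is still clocked and of depth 1.

In a nonblocking solution, $\mathsf{stop}$ is enabled after $\mathsf{watch}\,\gamma_s\gamma_g^m$ for some $m$. Since $\mathsf{alarm}$ must not follow, the word that represents the root along $\gamma_s\gamma_g^m$ is not on track. So the run obtained from the solution leaves the loop and reaches $\gamma_e$.

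Conversely, take a run whose path begins with $\gamma_s\gamma_g^{m_0}\gamma_e$, and use the supervisors of Proposition 16. Enable $\mathsf{stop}$ exactly if $m>m_0$. Then $\mathsf{alarm}$ never occurs. After $\mathsf{watch}$ no test can occur, because all tests are global for $d=1$. So the rounds can always be continued until $\mathsf{stop}$ is enabled, and the closed loop is nonblocking. $\square$

Theorems 3 and 21(1) characterize the decidable architectures. Fix a family of allowed scopes that contains $I$ and the singletons. Then Problem 1 for clocked plants is decidable if and only if any two allowed scopes are disjoint or comparable.

## 7. Conclusion

For clocked plants with prefix-closed required and legal local behaviors, the multilevel coordination architectures are exactly those in which the existence of local supervisors is decidable. Finite-state supervisors then suffice, but with two levels of coordinators their size already has no primitive recursive bound. A synthesis method with a primitive recursive running time must therefore restrict the plants or specifications further, or miss some solvable instances.

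Two questions are left open. The first is whether the problem is decidable for plants of depth 1 that are not clocked. The second is how far the complexity falls if the projections to the coordinator alphabets must be observers of the closed loop.

## Auxiliary results

**Lemma 22** (Schwichtenberg and Wainer, 2012, Chapter 4; Schmitz, 2014, Section 3.2). *Let $\alpha,\beta<\varepsilon_0$ and $m<\omega$.*

1. *$H^\alpha(y)\ge y$ and $H^{\omega^m(\alpha+1)}(y)=H^{\omega^m\alpha}(F_m(y))$.*
2. *If $\beta\le\alpha$ and $\nu(\beta)\le y$, then $H^\beta(y)\le H^\alpha(y)$.*
3. *$F_m$ is primitive recursive and strictly increasing, and $F_m(y)>y$. Every primitive recursive function is bounded on positive arguments by some $F_m$.*

**Lemma 23** (Schmitz, 2016, Lemma 4.6 and Section 5). *Let $\alpha=\Omega_d$ with $d\ge1$, or $\alpha=\varepsilon_0$.*

1. *For $f,f'\in\mathcal F_{<\alpha}$, there is $p\in\mathcal F_{<\alpha}$ with $f\circ F_\alpha\circ f'\le F_\alpha\circ p$.*
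2. *No $\mathbf F_\alpha$-hard problem is decidable in time bounded by a function in $\mathcal F_{<\alpha}$.*

**Lemma 24** (Kreisel, Schwichtenberg, Wainer; see Schwichtenberg and Wainer, 2012, Chapter 4). *If Peano arithmetic proves that a Turing machine halts on all inputs, then its running time is bounded by a function in $\mathcal F_{<\varepsilon_0}$.*
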